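# An Approximation Scheme for the Min-Sum Facility Location Problem in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-Sum Facility Location asks for an order in which to build facilities so that customers lose as little value as possible while they wait. For arbitrary service values its approximation threshold is 4. We study the instances used in the experiments of Hellerstein, Lidbetter and Witter [ISAAC, 2022], where value is the inverse of Euclidean distance, and show that their difficulty depends on the dimension. In the plane the problem is NP-hard, but it has a quasi-polynomial time approximation scheme for arbitrary costs and polynomially bounded integer coordinates. With equal costs, local search also yields a 1.796-approximation in polynomial time. In three dimensions the problem is APX-hard, and for every $\epsilon>0$ there is a fixed dimension in which a $(4-\epsilon)$-approximation is NP-hard. The scheme rests on a subdivision of the plane that lets one separator cut every set in a nested sequence of solutions.

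## 1 Introduction

An instance of Min-Sum Facility Location has a set $A$ of $n$ facilities, a set $B$ of $m$ customers, a cost $c_a>0$ for each facility, and a value $M_{a,b}\ge0$ for each facility and customer. For $S\subseteq A$, put $c(S)=\sum_{a\in S}c_a$ and $u(S)=\sum_{b\in B}\max_{a\in S}M_{a,b}$, with $u(\emptyset)=0$. We seek a permutation $\pi$ of $A$ that minimizes
$$\mathrm{obj}(\pi)=\sum_{i=1}^n c(S_i)\bigl(u(S_i)-u(S_{i-1})\bigr),\tag{1}$$
where $S_i$ is the prefix of length $i$. If costs are building times, this is the value lost during construction.

Hellerstein et al. [16] introduced the problem as a special case of Min-Sum Submodular Cover. The greedy algorithm is a 4-approximation [23], and their local search is a $(4+\epsilon)$-approximation. The problem contains Min-Sum Set Cover, so no smaller factor is possible unless P = NP [9].

The instances in their experiments are far more special. The facilities are bicycle stations in a city, and $M_{a,b}$ is the inverse of the distance from $a$ to $b$. We ask whether 4 is still the right factor for such instances. We know of no better factor, and no hardness result, for them in any dimension.

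Two features obstruct the usual geometric methods. First, a customer pays only for the gap between its best open facility and its best facility overall. A small relative error in a distance can change this gap by an unbounded factor, so the schemes for Euclidean $k$-median [7] do not carry over. Second, a permutation is a chain of sets. Each set has a planar Voronoi diagram, but two diagrams in the chain can cross quadratically many times. A separator for one may be useless for the other.

Other models of sequential opening use different objectives. Mettu and Plaxton [19] compare each prefix with the best set of its size. Chakrabarty and Swamy [5] add latency to connection cost, and Li et al. [17] multiply waiting time by a penalty rate. For Min-Sum Vertex Cover on planar graphs, Biniaz et al. [4] prove NP-hardness and give a subexponential exact algorithm.

#### Euclidean Instances

In a *Euclidean instance*, the facilities are distinct points of $\{0,\dots,\Delta\}^d$, where $\Delta\ge2$. The customers are points of the same grid, and several may share a point. The values are $M_{a,b}=\phi_b(\|a-b\|^2)$, where each $\phi_b$ is non-negative and non-increasing.

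The instance is *convex* if every $\phi_b$ is convex. This covers inverse powers of distance, exponential and Gaussian decay, and arbitrary customer weights. In an *inverse-distance instance*, $M_{a,b}=1/\|a-b\|$ and no customer lies on a facility.

#### Our Contributions

For convex instances in the plane, with arbitrary costs, we give a $(1+\epsilon)$-approximation whose running time is $2^{\mathrm{poly}(\log n,\log\Delta,1/\epsilon)}$ times a polynomial. For equal costs in the plane, we obtain the factor 1.796 in polynomial time, without needing convexity or small $\Delta$.

We then prove three hardness results for inverse-distance instances with polynomially bounded $\Delta$. They are NP-hard in the plane and APX-hard in $\mathbb R^3$, and their approximation threshold tends to 4 as the dimension grows. Thus, unless NP has quasi-polynomial time algorithms, APX-hardness begins exactly at dimension three.

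The recursion in our scheme follows Adamaszek and Wiese [1], Har-Peled [14] and Mustafa et al. [20], whose separators cut a single solution. The new step is a separator for a whole chain (Lemmas 7 and 8). Its cells resemble the Macbeath regions used in polytope approximation [3]. Dividing time into independent windows is an idea of Sitters [22]. The equal-cost algorithm combines planar local search [7, 21] with the concatenation method for minimum latency [2, 12]. The same constant 1.796 arises in sum coloring [13].

We do not obtain a polynomial-time scheme in the plane. Whether one exists, and whether the dependence on $\Delta$ can be made polynomial in $\log\Delta$, remain open.

## 2 Preliminaries

Write $\mathrm{dist}(x,S)=\min_{a\in S}\|a-x\|$.

**Definition 1 (Loss and Excess).** The *loss* of customer $b$ under $S\subseteq A$ is
$$\ell_b(S)=\max_{a\in A}M_{a,b}-\max_{a\in S}M_{a,b},$$
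where an empty maximum is 0. Put $\ell(S)=\sum_b\ell_b(S)$. The *excess* of a nonempty set $S$ at a point $x$ is
$$\rho(S,x)=\mathrm{dist}(x,S)^2-\mathrm{dist}(x,A)^2\ge0 .$$
We abbreviate $\rho(\{a\},x)$ to $\rho(a,x)$.

Let $\pi[t]$ be the longest prefix of $\pi$ with cost at most $t$. Summation by parts turns (1) into
$$\mathrm{obj}(\pi)=\int_0^\infty\ell(\pi[t])\,dt.\tag{2}$$
We write OPT for the minimum of this quantity.

**Observation 2.** *In a convex instance, if $\alpha\ge1$ and $\rho(S',b)\le\alpha\rho(S,b)$, then $\ell_b(S')\le\alpha\ell_b(S)$.*

*Proof.* Let $y=\mathrm{dist}(b,A)^2$. Then $\ell_b(S)=f(\rho(S,b))$, where $f(x)=\phi_b(y)-\phi_b(y+x)$. This function is concave and non-decreasing with $f(0)=0$, so $f(\alpha x)\le\alpha f(x)$. ∎

We use two standard facts.

**Fact 3 (Haussler and Welzl [15]).** *Let $q\ge2$. A nonempty finite set of points in the plane, with positive weights of total $W$, has a nonempty subset of $O(q\log q)$ points such that every open disk missing the subset contains weight at most $W/q$.*

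**Fact 4 (Lipton and Tarjan [18]).** *The vertices of a planar graph with $N$ vertices and non-negative vertex weights can be partitioned into $\mathcal C^0,\mathcal C^1,\mathcal C^2$ as follows. We have $|\mathcal C^0|\le\sqrt{8N}$, no edge joins $\mathcal C^1$ to $\mathcal C^2$, and each of $\mathcal C^1,\mathcal C^2$ has at most $2/3$ of the weight.*

Arithmetic on the values $M_{a,b}$ takes unit time. "Polynomial" means polynomial in $n$, $m$, $\log\Delta$, and the logarithms of two ratios: largest to smallest cost, and largest to smallest positive loss $\ell_b(S)$. For planar inverse-distance instances the second ratio is $O(\Delta^3)$.

## 3 Approximation Algorithms for Min-Sum Facility Location in the Plane

In this section $d=2$ and $0<\epsilon\le1/10$.

Our scheme reduces the problem to the following *deadline problem*. Given deadlines $t_1\le\dots\le t_K$ and weights $w_1,\dots,w_K\ge0$, find sets $O_1\subseteq\dots\subseteq O_K$ with $c(O_j)\le t_j$ that minimize $\sum_jw_j\ell(O_j)$.

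We represent solutions by plans. A *plan* $X$ is a set of pairs $(a,j)$ with $c_a\le t_j$, and $j$ is the *label* of the pair. The plan is *simple* if no facility occurs twice. Let $X_j$ be the set of facilities that occur with a label at most $j$. For $B'\subseteq B$, put
$$\mathrm{loss}(B',X)=\sum_{j=1}^Kw_j\sum_{b\in B'}\ell_b(X_j).$$
Let $Q=\lceil n/\epsilon\rceil$. The *size* of $(a,j)$ is $\lceil Qc_a/t_j\rceil$, an integer between 1 and $Q$. Let $s_j(X)$ be the total size of the pairs with label $j$, and let $s(X)=\sum_js_j(X)$. We call $(s_1(X),\dots,s_K(X))$ the *size vector* of $X$.

For a nonempty plan $R$, Lemma 7 below divides $[0,\Delta]^2$ into cells that depend only on the facilities of $R$ and a parameter $\delta$. Assign each point of the square to one cell containing it, by a fixed rule. An *$R$-split* of $B'$ is a partition $(B^1,B^2)$ obtained by coloring the cells with two colors.

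Algorithm 1 guesses a small part $R$ of a solution, splits the customers, and recurses. The parameters $r$ and $\delta$ are chosen later.

**Algorithm 1.** Recursion for the deadline problem.

```
Input: customers B', plan F already chosen, depth h
Output: a list of plans
List(B', F, h):
    candidates ← {∅}
    if h > 0 then
        for each nonempty plan R with at most r pairs do
            for each R-split (B¹, B²) of B' do
                L¹ ← List(B¹, F ∪ R, h−1)
                L² ← List(B², F ∪ R, h−1)
                add R ∪ X¹ ∪ X² to candidates for all X¹ ∈ L¹, X² ∈ L²
    for each size vector keep one candidate X minimizing loss(B', F ∪ X)
    return the candidates kept
```

Our two algorithmic results are as follows.

**Theorem 5.** *For convex instances in the plane, a $(1+\epsilon)$-approximate permutation can be found deterministically in time $2^{\mathrm{poly}(\log n,\log\Delta,1/\epsilon)}$ times a polynomial.*

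This time is quasi-polynomial when $\epsilon$ is fixed and $\Delta\le2^{\mathrm{polylog}\,n}$. For equal costs, a different algorithm beats the factor 4 in polynomial time.

**Theorem 6.** *Euclidean instances in the plane with equal costs have a deterministic polynomial-time 1.796-approximation.*

### 3.1 Proof of Theorem 5: $(1+\epsilon)$-approximation

We first construct the cells. The point of the next lemma is that one subdivision works for all subsets $R'$ at once.

**Lemma 7.** *Let $R\subseteq A$ be nonempty and let $0<\delta<1$. In time polynomial in $|R|$, $1/\delta$ and $\log\Delta$, the square $[0,\Delta]^2$ can be divided into $O(|R|\delta^{-2}\log^2\Delta)$ convex cells, each with at most six vertices, with the following property. Let $R'\subseteq R$ be nonempty and let $a\in A$. If a point $x$ of a cell $\sigma$ satisfies*
$$(1+\delta)\bigl(\rho(a,x)+1\bigr)<\rho(R',x)+1,\tag{3}$$
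*then some vertex $v$ of $\sigma$ satisfies $\|a-v\|<\mathrm{dist}(v,R')$.*

*Proof.* Clip the Voronoi diagram of $R$ to the square and triangulate it. This gives $O(|R|)$ triangles. Let $P$ be one of them, lying in the Voronoi region of $a_0\in R$.

Put $\theta=1/(4\Delta^2)$, and let $P^+$ be $P$ dilated by the factor $1+\theta$ about its centroid. Let $\beta_1,\beta_2,\beta_3$ be the barycentric coordinates of $P^+$. On $P$, each of them is at least $\theta/(3+3\theta)\ge1/(15\Delta^2)$. Cut $P$ along the lines $\beta_i=(1+\delta)^{-k}$, for $i=1,2,3$ and $k=1,2,\dots$. Only $O(\delta^{-1}\log\Delta)$ of these lines meet $P$, which gives the bound on the number of cells. Each cell is an intersection of three strips, so it has at most six vertices.

Now fix $R'$ and define
$$G(x)=\mathrm{dist}(x,R')^2-\|a_0-x\|^2+1 .$$
This is a minimum of affine functions with gradients of length at most $2\sqrt2\Delta$. In particular it is concave. We have $G\ge1$ on $P$, because $R'\subseteq R$. Every point of $P^+$ is within $\sqrt2\Delta\theta$ of $P$, so $G\ge1-4\Delta^2\theta=0$ on $P^+$.

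If $x$ and $y$ lie in the same cell, then $(1+\delta)\beta_i(y)\ge\beta_i(x)$ for all $i$. Hence $y=(x+\delta z)/(1+\delta)$ for some $z\in P^+$. Concavity and $G(z)\ge0$ give
$$G(y)\ge G(x)/(1+\delta).\tag{4}$$

Finally, consider the affine function $\psi(x)=\|a-x\|^2-\|a_0-x\|^2+1$. If (3) holds at $x\in\sigma$, then since $\rho(a_0,x)\ge0$,
$$(1+\delta)\psi(x)=(1+\delta)\bigl(\rho(a,x)+1-\rho(a_0,x)\bigr)<\rho(R',x)+1-\rho(a_0,x)=G(x).$$
Choose a vertex $v$ of $\sigma$ with $\psi(v)\le\psi(x)$. By (4), $\psi(v)<G(v)$, which says that $\|a-v\|<\mathrm{dist}(v,R')$. ∎

We use these cells to separate all the sets of a plan simultaneously.

**Lemma 8.** *Let $0<\delta<1$ and $0<\eta\le1/12$. There is an $r=\mathrm{poly}(K,1/\delta,1/\eta,\log\Delta)$ for which the following holds. For every nonempty simple plan $U$ and every $B'\subseteq B$, there are a nonempty $R\subseteq U$ with $|R|\le r$, an $R$-split $(B^1,B^2)$ of $B'$, and plans $U^1,U^2\subseteq U\setminus R$ such that*

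1. *$s(U^1),s(U^2)\le\frac34s(U)$ and $s(U^1\cap U^2)\le\eta\,s(U)$;*
2. *$\ell_b\bigl((R\cup U^k)_j\bigr)\le(1+2\delta)\,\ell_b(U_j)$ for $k=1,2$, all $b\in B^k$, and all $j$.*

*Proof.* Since $U$ is simple, we identify each pair with its facility. Apply Fact 3 to each nonempty label class of $U$, with sizes as weights and with $q$ to be chosen. Let $R$ be the union of the resulting subsets, so $|R|=O(Kq\log q)$. Lemma 7 gives $N=O(Kq\log q\cdot\delta^{-2}\log^2\Delta)$ cells.

For $a\in U\setminus R$ with label $i$, the set $R_i$ is nonempty. Define
$$V(a)=\bigl\{x\in\mathbb R^2:(1+\delta)(\rho(a,x)+1)<\rho(R_i,x)+1\bigr\}.$$
We need three properties of these regions.

(a) *$V(a)$ is open and convex, and it contains $a$.* A point $x$ lies in $V(a)$ exactly when, for every $a'\in R_i$,
$$\delta\rho(a,x)+\bigl(\|a-x\|^2-\|a'-x\|^2\bigr)+\delta<0 .$$
The bracketed term is affine in $x$. The function $\rho(a,\cdot)$ is convex, being the maximum over $a''\in A$ of the affine functions $\|a-x\|^2-\|a''-x\|^2$. At $x=a$ the left side is at most $\delta-1<0$.

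(b) *If a customer $b$ is outside $V(a)$, then $\rho(R_i,b)\le(1+2\delta)\rho(a,b)$.* By definition, $\rho(R_i,b)\le(1+\delta)\rho(a,b)+\delta$. Both excesses are integers. If $\rho(a,b)=0$, this forces $\rho(R_i,b)=0$. Otherwise $\delta\le\delta\rho(a,b)$.

(c) *The facilities whose regions meet a given cell have total size at most $6s(U)/q$.* By Lemma 7, such a facility with label $i$ lies in the open disk of radius $\mathrm{dist}(v,R_i)$ about some vertex $v$ of the cell. This disk misses $R_i$, so it contains size at most $s_i(U)/q$ from label class $i$. Sum over the labels and the vertices.

Join two cells when they share a boundary segment of positive length. This graph is planar. Weight each cell by the total size of the facilities of $U\setminus R$ assigned to it, and take $\mathcal C^0,\mathcal C^1,\mathcal C^2$ from Fact 4.

Let $Z$ consist of the facilities whose regions meet a cell of $\mathcal C^0$. By (c), $s(Z)\le6\sqrt{8N}\,s(U)/q$. This is at most $\eta\,s(U)$ for a suitable $q=\mathrm{poly}(K,1/\delta,1/\eta,\log\Delta)$.

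Let $U^k$ consist of $Z$ and the facilities of $U\setminus R$ assigned to $\mathcal C^k$. Then $U^1\cap U^2=Z$ and $s(U^k)\le(\frac23+\eta)s(U)$, which proves item 1. Let $B^1$ contain the customers of $B'$ assigned to $\mathcal C^0\cup\mathcal C^1$, and let $B^2$ contain the rest.

For item 2, take $b\in B^k$. There is nothing to prove if $U_j=\emptyset$. Otherwise let $a$ be a nearest facility to $b$ in $U_j$, and let $i\le j$ be its label. We may assume $a\notin R\cup U^k$. Then $V(a)$ meets no cell of $\mathcal C^0$. Since $a\in V(a)$, the facility $a$ is assigned to a cell of $\mathcal C^{3-k}$.

The cells meeting an open convex set form a connected subgraph. Indeed, the set contains interior points of any two of them, and we can join these by a segment that avoids all vertices. Hence $V(a)$ meets only cells of $\mathcal C^{3-k}$, and so $b\notin V(a)$. Item 2 follows from (b), the inclusion $R_i\subseteq R_j$, and Observation 2. ∎

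**Lemma 9.** *For a convex instance of the deadline problem, we can find sets $T_1\subseteq\dots\subseteq T_K$ with $c(T_j)\le(1+2\epsilon)t_j$ and with $\sum_jw_j\ell(T_j)$ at most $1+\epsilon$ times the optimum. The time is $2^{\mathrm{poly}(K,\log n,\log\Delta,1/\epsilon)}$ times a polynomial.*

*Proof.* Let $h^*$ be the least integer with $(4/3)^{h^*}>2KQ$. Put $\delta=\epsilon/(4h^*)$ and $\eta=\epsilon/(12Kh^*)$, and take $r$ from Lemma 8. For plans $X$ and $U$, define
$$\mathrm{over}(X,U)=\sum_j\max\{0,\,s_j(X)-s_j(U)\}.$$
We claim that for every simple plan $U$ with $s(U)<(4/3)^h$, the output of $\mathrm{List}(B',F,h)$ contains a plan $X$ with
$$\mathrm{over}(X,U)\le\bigl((1+\eta)^h-1\bigr)s(U),\qquad \mathrm{loss}(B',F\cup X)\le(1+2\delta)^h\,\mathrm{loss}(B',F\cup U).\tag{5}$$

We use induction on $h$. If $U=\emptyset$, which is forced when $h=0$, take $X=\emptyset$. Otherwise apply Lemma 8. The algorithm tries the resulting $R$ and $(B^1,B^2)$. By induction, the recursive call on $B^k$ returns a plan $X^k$ satisfying (5) for $B^k$, $F\cup R$, $U^k$ and $h-1$. Let $X=R\cup X^1\cup X^2$.

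For each $j$ we have $s_j(R)+s_j(U^1)+s_j(U^2)\le s_j(U)+s_j(U^1\cap U^2)$. Therefore
$$\mathrm{over}(X,U)\le\eta\,s(U)+\bigl((1+\eta)^{h-1}-1\bigr)(1+\eta)s(U)=\bigl((1+\eta)^h-1\bigr)s(U).$$
Since $\ell_b(S\cup S')=\min\{\ell_b(S),\ell_b(S')\}$, item 2 of Lemma 8 remains true when $F_j$ is added to both sets. Hence
$$\mathrm{loss}(B',F\cup X)\le(1+2\delta)^{h-1}\sum_{k=1}^2\mathrm{loss}(B^k,F\cup R\cup U^k)\le(1+2\delta)^h\,\mathrm{loss}(B',F\cup U).$$
The candidate kept for the size vector of $X$ is at least as good. This proves the claim.

Now let $O_1\subseteq\dots\subseteq O_K$ be optimal. Form a simple plan $U$ by labeling each facility of $O_K$ with the first set that contains it. Then $s(U)\le KQ+n\le2KQ$, and for each $j$,
$$\sum_{i\le j}t_is_i(U)\le Qc(O_j)+nt_j\le(1+\epsilon)Qt_j .$$
By (5), $\mathrm{List}(B,\emptyset,h^*)$ contains a plan $X$ with $\mathrm{over}(X,U)\le\epsilon Q$ whose loss is at most $1+\epsilon$ times the optimum. This plan satisfies
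$$Qc(X_j)\le\sum_{i\le j}t_is_i(X)\le(1+2\epsilon)Qt_j\quad\text{for all }j.$$
We return the sets of the best listed plan that obeys $c(X_j)\le(1+2\epsilon)t_j$ for all $j$.

Each call tries at most $(nK+1)^r$ plans $R$, and $2^{O(r\delta^{-2}\log^2\Delta)}$ splits for each. Each list has at most $(nQ+1)^K$ entries, and the depth is $h^*=O(\log(Kn/\epsilon))$. The time bound follows. ∎

*Proof of Theorem 5.* Let $t_0=\min_ac_a$ and $t_j=(1+\epsilon)^jt_0$. Let $J\ge1$ be least with $t_J\ge c(A)$. Take an optimal permutation $\pi^*$ and put $O_j=\pi^*[t_j]$. By (2),
$$\mathrm{OPT}\ge t_0\ell(\emptyset)+\sum_{j=1}^J(t_j-t_{j-1})\ell(O_j).\tag{6}$$

Set $K=\lceil\epsilon^{-2}\rceil$. Given an offset $o\in\{0,\dots,K-1\}$, call $j$ *closing* if $j\equiv o\pmod K$. Cut $1,\dots,J$ after each closing index. This produces windows of at most $K$ indices. Put $w_j=(1+\epsilon)t_j$ if $j$ is closing, and $w_j=\epsilon t_j$ otherwise.

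Apply Lemma 9 in each window to obtain sets $T_1,\dots,T_J$. Let $\pi$ list $T_1$, then the new facilities of $T_2$, and so on, followed by all remaining facilities.

The sets in each window are nested. So $T_j$ has been built by time
$$\tau_j=(1+2\epsilon)\Bigl(t_j+\sum_{i<j,\ i\text{ closing}}t_i\Bigr).$$
We have $\tau_{j+1}-\tau_j=(1+2\epsilon)w_j$ and $\tau_{J+1}\ge c(A)$. Thus (2) gives
$$\mathrm{obj}(\pi)\le\tau_1\ell(\emptyset)+(1+2\epsilon)\sum_jw_j\ell(T_j)\le(1+2\epsilon)(1+\epsilon)\Bigl(t_0\ell(\emptyset)+\sum_jw_j\ell(O_j)\Bigr).$$
The average of $w_j$ over the offsets is $(\epsilon+1/K)t_j\le(1+\epsilon)^2(t_j-t_{j-1})$. By (6), the best offset gives $\mathrm{obj}(\pi)\le(1+2\epsilon)(1+\epsilon)^3\,\mathrm{OPT}$. We try all offsets and rescale $\epsilon$. ∎

### 3.2 Proof of Theorem 6: 1.796-approximation

Scale all costs to 1, and treat $\epsilon$ as a small constant. For a price $\lambda\ge0$, let $\Phi_\lambda(S)=\lambda|S|+\ell(S)$.

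For $\lambda>0$, we run the following local search. Start from $A$. Repeatedly change the status of at most $z$ facilities, as long as some such change lowers $\Phi_\lambda$ by more than $\epsilon\lambda$. Since $\Phi_\lambda(A)=\lambda n$, the search stops within $n/\epsilon$ moves.

**Lemma 10.** *For a suitable $z=O(\epsilon^{-2})$, the final set $T$ satisfies $(1-3\epsilon)\Phi_\lambda(T)\le(1+3\epsilon)\Phi_\lambda(O)$ for every $O\subseteq A$.*

The proof adapts the exchange argument of [7, 21] and is given in Appendix A.1.

*Proof of Theorem 6.* We may assume $\ell(\emptyset)>0$. Let $\ell_{\min}$ be the smallest positive loss of any customer, and put $\lambda_0=\ell_{\min}/(2n)$. Run the search at prices $\lambda_0(1+\epsilon)^k$, for $k=0,1,\dots$, until the price reaches $\ell(\emptyset)$. Let $\mathcal F$ consist of the outputs, $\emptyset$ and $A$. With $\alpha=(1+\epsilon)(1+3\epsilon)/(1-3\epsilon)$, we have
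$$\min_{T\in\mathcal F}\Phi_\lambda(T)\le\alpha\min_{O\subseteq A}\Phi_\lambda(O)\quad\text{for all }\lambda\ge0.\tag{7}$$
For $\lambda_0\le\lambda\le\ell(\emptyset)$, round $\lambda$ up to a tested price and use Lemma 10. For larger $\lambda$, the empty set is optimal. For smaller $\lambda$, every minimizer has zero loss. So does the output at $\lambda_0$, since its value is at most $\lambda_0n<\ell_{\min}$. Lemma 10 then compares their cardinalities.

Form the complete directed graph on $\mathcal F$, and give the arc $T\to T'$ length $\frac12|T'|(\ell(T)+\ell(T'))$. Find a shortest path from $\emptyset$ to $A$, and let $\Lambda$ be its length. Build $\pi$ by appending the new facilities of each set on the path. Within a set, always take a facility of largest marginal utility next.

Consider an arc $T\to T'$ that extends the prefix $S\supseteq T$ to $S'=S\cup T'$ by $k\le|T'|$ facilities. By submodularity of $u$, the successive gains are non-increasing. The losses therefore lie below the line from $\ell(S)$ to $\ell(S')$, and these steps contribute at most
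$$\tfrac k2\bigl(\ell(S)+\ell(S')\bigr)+\tfrac12\bigl(\ell(S)-\ell(S')\bigr)$$
to (2). Summing over the path gives
$$\mathrm{obj}(\pi)\le\Lambda+\tfrac12\ell(\emptyset).\tag{8}$$

Let $g(t)$ interpolate linearly the losses of the prefixes of an optimal permutation, with $g(t)=0$ for $t\ge n$. Then $\mathrm{OPT}=\int_0^\infty g+\frac12\ell(\emptyset)$. Let $E(t)$ be the lower convex envelope of the points $(|T|,\ell(T))$ for $T\in\mathcal F$, again with value 0 for $t\ge n$. It is convex and non-increasing.

Take a supporting line of $E$ at $\alpha t$, with slope $-\lambda$. Applying (7) to the optimal prefixes and interpolating, we get
$$E(\alpha t)+\lambda\alpha t\le\min_{T\in\mathcal F}\Phi_\lambda(T)\le\alpha\bigl(\lambda t+g(t)\bigr).$$
Thus $E(\alpha t)\le\alpha g(t)$, and so $\int E\le\alpha^2\int g$.

For $0<t<n$, let $T(t)$ be a random choice between the two sets at the ends of the envelope segment over $t$, with mean cardinality $t$. For $t\ge n$, let $T(t)=A$. The larger of the two sets has no greater loss, so cardinality and loss have non-positive covariance. Hence
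$$\mathbb E|T(t)|\le t,\qquad\mathbb E\,\ell(T(t))=E(t),\qquad\mathbb E\bigl[|T(t)|\,\ell(T(t))\bigr]\le tE(t).$$

Let $\gamma=3.5911\ldots$ solve $\gamma\ln\gamma=\gamma+1$. Choose $\xi$ uniformly in $[0,1)$ and put $t_j=\gamma^{j+\xi}$ for $j\in\mathbb Z$. Given $\xi$, draw the sets $T(t_j)$ independently. Since $\Pr[T(t_j)\ne\emptyset]\le t_j$, they almost surely describe a finite walk from $\emptyset$ to $A$. Bounding its expected length gives
$$\Lambda\le\frac{\gamma+1}2\,\mathbb E\sum_jt_jE(t_j)=\frac{\gamma+1}{2\ln\gamma}\int_0^\infty E=\frac\gamma2\int_0^\infty E .$$
With (8), this yields $\mathrm{obj}(\pi)\le\frac\gamma2\alpha^2\,\mathrm{OPT}$. Since $\gamma/2<1.7956$, a small enough $\epsilon$ completes the proof. ∎

## 4 Hardness

Both results in this section hold for inverse-distance instances in which $\Delta$ is polynomial in $n$.

**Theorem 11.** *There is a constant greater than 1 within which it is NP-hard to approximate instances in $\mathbb R^3$. For every $\epsilon>0$, there is a fixed $d$ such that it is NP-hard to approximate instances in $\mathbb R^d$ within $4-\epsilon$. Two distinct costs suffice.*

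**Theorem 12.** *The problem is NP-hard in the plane, even with equal costs.*

We prove Theorem 11 here and Theorem 12 in Appendix A.2.

In Min-Sum Set Cover we order the vertices of a hypergraph, and each hyperedge pays the position of its first vertex. Repeated hyperedges are allowed.

**Fact 13 (Feige et al. [9]).** *For hyperedges of size 2, Min-Sum Set Cover is NP-hard to approximate within some constant greater than 1. For every $\epsilon>0$, it is NP-hard to approximate within $4-\epsilon$ on hypergraphs whose hyperedges have size at most a constant $r=r(\epsilon)$.*

Our reduction uses a moment curve, as earlier lower bounds for clustering do [8]. Geometric set cover shows a similar change between two and three dimensions [6, 20]. The additional task here is to make all facilities outside a hyperedge equally unhelpful to its customers. We do this with cheap *guard* facilities.

*Proof of Theorem 11.* Fix $r\ge2$. Take a hypergraph with vertices $1,\dots,\nu$ and $\mu\ge1$ nonempty hyperedges of size at most $r$. Let $\mathrm{OPT}'$ be its optimum. We construct an instance in dimension $2r-1$ that preserves approximation ratios up to a factor $1+O(1/\nu)$. The theorem then follows from Fact 13.

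Put
$$\zeta=\nu^{-2},\qquad L=2\nu^{r-1},\qquad C=2r(L\nu+1)^{4r-2}.$$
Let $H$ be the least positive even integer with $H^2\ge6C/\zeta$, and define
$$\Gamma(t)=\bigl(t,\dots,t^{r-1},Ht^r,t^{r+1},\dots,t^{2r-1}\bigr).$$
For each vertex $v$, place a *vertex facility* at $\Gamma(Lv)$ and a guard at $\Gamma(Lv+1)$. At all these parameters, $\|\Gamma(t)\|^2=H^2t^{2r}+\chi(t)$ with $0\le\chi(t)\le C$.

List each hyperedge $e$ as exactly $r$ vertices, repeating one if necessary, and write
$$P_e(t)=\prod_{v\in e}(t-Lv)^2=\sum_{k=0}^{2r}p_kt^k .$$
Let $b_e$ have $r$th coordinate $-Hp_r/2$, and $k$th coordinate $-H^2p_k/2$ for $k\ne r$. Expanding the square gives
$$\|\Gamma(t)-b_e\|^2=Y_e+H^2P_e(t)+\chi(t),\tag{9}$$
where $Y_e$ does not depend on $t$. All coordinates are polynomially bounded integers, and a translation will make them non-negative.

The polynomial $P_e$ has the following values.

- It is 0 at the vertices of $e$, and at least $L^{2r}$ at every other vertex.
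- It is at least 1 at every guard.
- It is at most $(L\nu)^{2r-2}=L^{2r}/4$ at the guard of any vertex of $e$.

Recall that $C\le H^2/6$. By (9), the excess at $b_e$ is at most $C$ for a vertex of $e$, and at least $H^2/2$ for a guard. Every vertex facility outside $e$ is farther from $b_e$ than the nearest guard.

Let $d_e=\mathrm{dist}(b_e,A)$. The last coordinate of $b_e$ is at least $H^2$, while that of any facility is at most $\sqrt C\le H$. So $d_e\ge H^2/2$. At excess $x$, a customer at $b_e$ has loss
$$f(x)=1/d_e-(d_e^2+x)^{-1/2}.$$
On $[0,d_e^2]$, which contains $[0,H^2/2]$, we have $f'(0)/3\le f'(x)\le f'(0)$.

Let $\lambda_e$ be the loss of this customer when exactly the guards are open. Then $\lambda_e\ge f'(0)H^2/6$, and so $f(C)\le f'(0)C\le\zeta\lambda_e$. We conclude the following.

- If no vertex of $e$ is open, the loss is at least $\lambda_e$, with equality when all guards are open.
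- If some vertex of $e$ is open, the loss is at most $\zeta\lambda_e$.

The number $1/\lambda_e$ is polynomially bounded, and $\lambda_e\le1/d_e\le\zeta/3$. So we can compute a polynomially bounded integer $m_e$ with $1\le m_e\lambda_e\le1+\zeta$. Put $m_e$ customers at $b_e$, and let $m$ be the total number of customers. Give each vertex facility cost 1 and each guard cost $\zeta/(\nu m)$.

Any permutation of the facilities induces an order on the vertices. The customers of $e$ together lose at least 1 per unit time until a vertex of $e$ opens. Thus the objective value of the permutation is at least the Min-Sum Set Cover value of the induced order.

Conversely, open all guards first and then follow an optimal vertex order. The guards contribute at most $\zeta$ to (2), since $\ell(\emptyset)\le m$. As $\mathrm{OPT}'\ge\mu$, we obtain
$$\mathrm{OPT}\le\zeta+(1+\zeta)\bigl(\mathrm{OPT}'+\zeta\nu\mu\bigr)\le\bigl(1+O(1/\nu)\bigr)\mathrm{OPT}'.$$
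Hypergraphs with boundedly many vertices can be solved exactly, so the reduction is complete. ∎

## A Appendix

### A.1 The Exchange Argument in the Proof of Lemma 10

**Fact 14 (Frederickson [10]).** *For every $\epsilon>0$ there is a $z=O(\epsilon^{-2})$ with the following property. The vertex set $X$ of any planar graph is a union of at most $|X|$ regions $X_i$, each with at most $z$ vertices, such that every edge lies within a region and $\sum_i|\partial X_i|\le\epsilon|X|$. Here $\partial X_i$ is the set of vertices of $X_i$ that also belong to another region.*

Let $X=T\cup O$, which we may assume is nonempty. Join two facilities of $X$ when their Voronoi regions with respect to $X$ share an edge. Apply Fact 14 to this planar graph. Put $I_i=X_i\setminus\partial X_i$, and note that no edge joins $I_i$ to a vertex outside $X_i$. Define
$$T^i=(T\setminus X_i)\cup(O\cap X_i)\cup\partial X_i .$$
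Each $T^i$ is one move from $T$. The sets $I_i$ are disjoint and cover all but at most $\epsilon|X|$ vertices. Hence
$$\sum_i\bigl(|T^i|-|T|\bigr)\le\sum_i\bigl(|O\cap I_i|-|T\cap I_i|+|\partial X_i|\bigr)\le|O|-|T|+2\epsilon|X|.\tag{10}$$

Fix a customer $b$, and break ties in distance by perturbing $b$ slightly. Let $x$ be its nearest facility in $X$. Every other facility of $X$ has a neighbor closer to $b$, because $b$ lies outside its Voronoi region. So from every facility of $X$ there is a path to $x$ along which the loss of $b$ never increases. Choose an index $i_0$ with $x\in X_{i_0}$.

First, $\ell_b(T^{i_0})\le\ell_b(O)$. This is clear if $O=\emptyset$. Otherwise follow the path from the best facility of $O$. Its first vertex in $X_{i_0}$ belongs to $O$ or to $\partial X_{i_0}$, and hence to $T^{i_0}$.

Second, $\ell_b(T^i)\le\ell_b(T)$ for $i\ne i_0$. This is clear if $T=\emptyset$, or if the best facility of $T$ is outside $I_i$. Otherwise the path from that facility meets $\partial X_i$, because $x\notin I_i$.

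Summing over customers gives $\sum_i(\ell(T^i)-\ell(T))\le\ell(O)-\ell(T)$. Together with (10) and the stopping rule, this yields
$$-\epsilon\lambda|X|\le\sum_i\bigl(\Phi_\lambda(T^i)-\Phi_\lambda(T)\bigr)\le\Phi_\lambda(O)-\Phi_\lambda(T)+2\epsilon\lambda|X|.$$
The lemma follows because $\lambda|X|\le\Phi_\lambda(T)+\Phi_\lambda(O)$. ∎

### A.2 Proof of Theorem 12: NP-hardness in the Plane

Vertex Cover is NP-hard on planar graphs of maximum degree 3 [11]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with edges as internally disjoint paths along grid lines [24].

Scale the drawing by 8, and place a facility at each of its points that has two even coordinates. On each path, choose one scaled grid edge and delete the facility at its midpoint. Each path is now divided into an odd number of segments, of lengths 2 and 4.

Let $G$ be the graph formed by the facilities and segments. Say it has $\nu$ vertices, $\mu$ edges, and vertex cover number $\tau$. Subdividing an edge twice raises the vertex cover number by exactly one, so computing $\tau$ is NP-hard.

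Place a customer at the midpoint of each segment. For a segment of length 2, the endpoints are at distance 1 and all other facilities are at distance at least $\sqrt5$. For a segment of length 4, the corresponding distances are 2 and at least 4. So the customer has loss 0 if an endpoint is open, and loss in $[\frac14,1]$ otherwise.

Put $N=8(\nu\mu+1)$ and $D=N(N+\nu)$. Add $N$ further facilities, each with its own customer at distance 4. Place these pairs at distance at least $D$ from one another and from the drawing. Such a customer has loss 0 if its own facility is open, and loss in $[\frac14-\frac1D,\frac14]$ otherwise. All costs are 1.

Opening a minimum vertex cover and then the added facilities shows that
$$\mathrm{OPT}\le\tfrac14\tbinom{N+1}2+\tfrac14\tau N+\nu\mu .$$
Conversely, consider any prefix of $t$ facilities, of which $i$ are vertices of $G$. It leaves at least $\tau-i$ edges uncovered and $N-t+i$ added facilities closed. Its loss is therefore at least $\frac14(\tau+N-t)-N/D$. Summing over $0\le t<\tau+N$ gives
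$$\mathrm{OPT}\ge\tfrac14\tbinom{N+1}2+\tfrac14\tau N-1 .$$
Since $N/4=2(\nu\mu+1)$, these intervals are separated by at least 1 for different values of $\tau$. An optimal permutation therefore determines $\tau$. ∎
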